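# Privacy Amplification by Data-Dependent Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private mechanism becomes more private when it is run on a random subsample. The standard proof requires each record to be sampled without looking at the others, which excludes coresets, leverage scores and diversity sampling. We show that amplification can be kept in all three cases, for arbitrary mechanisms. Determinantal designs amplify exactly as much as Poisson sampling with the same inclusion probabilities, which is the best possible. Every coreset of the sensitivity framework can be drawn so that the average privacy loss is that of a uniform sample of comparable size. With further oversampling, no record loses more than twice the privacy parameter of the mechanism. For least squares, a coreset of $O(\alpha^{-2}d\log d)$ rows protects every record optimally up to a constant factor, without any assumption on the data.

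*Keywords:* Differential privacy; Privacy amplification; Coresets; Thinning; Determinantal point processes; Leverage scores

*Mathematics Subject Classification:* Primary 68P27; Secondary 62D05, 60G55

---

Subsampling serves two purposes in machine learning. The first is to reduce a large data set. The best methods for this look at the whole data set and favor the records that the others do not represent. This is the principle of sensitivity sampling [10, 13], of leverage score sampling [5], and of determinantal point processes (DPPs) [12, 19, 24]. The second purpose is privacy. If each record is kept independently with probability $q$, an $\varepsilon$-differentially private mechanism [8] run on the sample has privacy loss at most
$$A_\varepsilon(q)=\log\big(1+q(e^\varepsilon-1)\big),$$
which is about $q\varepsilon$ when $\varepsilon$ is small [1, 11]. We ask whether one sampler can serve both purposes, whatever mechanism is run afterwards.

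The difficulty is that a record can influence a sample without belonging to it, through the probabilities and weights of the other records. Bun et al. [4] showed that data-dependent survey designs often fail to amplify privacy and can even degrade it. They obtained amplification for stratified sampling with randomly rounded proportional allocation. Miranda-Pascual et al. [16] report that suppressing outlying records worsens the trade-off between privacy and utility.

The positive results on importance sampling avoid this influence. Fay et al. [9] give an individual privacy analysis of weighted Poisson sampling, but each probability must be a function of one record only. Wei et al. [22] estimate the normalization of the probabilities privately, in an analysis designed for noisy gradient descent. In another line of work, Yoshida and Ito [23] and Dong and Yoshida [7] perturb the weights of a coreset to make its law stable in total variation under the deletion of a random record. This kind of stability does not bound the privacy loss of a subsequent mechanism.

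To our knowledge, no amplification theorem for arbitrary mechanisms covers DPPs, leverage scores or general coresets. We prove three such theorems.

1. A consistent design attains the bound $A_\varepsilon(q)$ if and only if it has a covering property (Theorem 1). DPPs, $k$-DPPs and volume sampling have it.
2. For an arbitrary family of losses, sensitivities computed against a Bernoulli thinning of the data give a coreset that amplifies privacy (Theorem 2).
3. For least squares, capped leverage scores give every record a loss proportional to its own inclusion probability (Theorem 3). This holds for pure privacy too, and the sampler does not depend on $\varepsilon$.

Section 1 fixes the model and shows that the usual coreset sampler is not private. Section 2 treats determinantal designs, and Section 3 constructs the two weighted samplers. Section 4 applies them to standard learning problems, and Section 5 states what remains open.

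## 1. Private Subsampling and the Usual Coreset Method: Sensitivity Sampling

Records belong to a set $\mathcal X$ and carry identifiers, so a data set $D$ is a finite subset of $\mathcal X$ even when values repeat. We write $n=|D|$, $D+x=D\cup\{x\}$ and $D-x=D\setminus\{x\}$.

A *sample* is a finitely supported function $W:\mathcal X\to[0,\infty)$, and its size is the size of its support. Subsets are identified with samples whose weights are 0 or 1. Two samples are *adjacent* if they differ by the insertion, deletion or replacement of one weighted record. Changing one weight counts as a replacement. For $\varepsilon>0$, a mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P(\mathcal M(W)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(W')\in E)+\delta \tag{1}$$
for all events $E$ and all adjacent $W,W'$.

A *sampler* assigns to each $D$ a finitely supported law $\mu_D$ on samples with support in $D$. We write $\mu_D(g)$ for the mean of a function $g$, and $q_x=\mu_D(W(x)>0)$ for the inclusion probability of $x$. The *pipeline* draws $W\sim\mu_D$ and releases only $\mathcal M(W)$.

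The pipeline is *$(\varepsilon',\delta')$-private for $x\in D$* if its outputs on $D$ and on $D-x$ satisfy (1) in both directions with these parameters. This is per-instance privacy [21]. When the same parameters work for all $D$ and $x$, the pipeline is differentially private in the usual sense.

Let $\mathcal G_\varepsilon$ be the set of bounded positive functions with $g(W)\le e^\varepsilon g(W')$ for all adjacent samples. For $g\in\mathcal G_\varepsilon$, put
$$\mathcal L_x(g)=\big|\log\mu_D(g)-\log\mu_{D-x}(g)\big|.$$

**Proposition 1** (Reduction to test functions). *Let $\mathcal M$ be $(\varepsilon,\delta)$-DP and let $\eta=\delta/(e^\varepsilon-1)$. If $\mathcal L_x(g)\le\varepsilon'$ for all $g\in\mathcal G_\varepsilon$, then the pipeline is $(\varepsilon',\eta(e^{\varepsilon'}-1))$-private for $x$. When $\delta>0$, it suffices to consider functions with values in $[\eta,1+\eta]$.*

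*Proof.* Fix $E$ and let $h(W)=\mathbb P(\mathcal M(W)\in E)$. If $\delta>0$, then (1) says that $h+\eta\in\mathcal G_\varepsilon$. Hence $\mu_D(h)+\eta\le e^{\varepsilon'}(\mu_{D-x}(h)+\eta)$, and likewise with the two data sets exchanged. If $\delta=0$, use $h+\eta'$ and let $\eta'\downarrow0$. ∎

Lower bounds will come from the following mechanisms. Let $\phi\le0$ be a function that changes by at most 1 between adjacent samples. Let $\mathcal M_{\varepsilon,\phi}$ output 1 with probability $\frac12e^{\varepsilon\phi(W)}$, and 0 otherwise. This mechanism is $(\varepsilon,0)$-DP, since the probabilities of the output 0 have ratio at most $2-e^{-\varepsilon}\le e^\varepsilon$. The next bound is standard [1, 4].

**Proposition 2** (Lower bound). *For every sampler and every $x\in D$, there is an $(\varepsilon,0)$-DP mechanism for which $(\varepsilon',0)$-privacy for $x$ requires $\varepsilon'\ge A_\varepsilon(q_x)\ge q_x\varepsilon$.*

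*Proof.* Take $\phi(W)=\mathbf 1_{\{W(x)>0\}}-1$. The probabilities of the output 1 on $D$ and on $D-x$ have ratio $1+q_x(e^\varepsilon-1)$. The last inequality follows from the concavity of $A_\varepsilon$. ∎

We now recall the sensitivity framework [10, 13]. Each record has a loss $f_x(Q)\ge0$ for every query $Q\in\mathcal Q$, and $f_T=\sum_{x\in T}f_x$. A sample is an *$\alpha$-coreset* of $D$ if $|\sum_xW(x)f_x(Q)-f_D(Q)|\le\alpha f_D(Q)$ for every $Q$. Throughout, $0<\alpha\le1$. With the convention $0/0=0$, define
$$\sigma_x(T)=\sup_{Q\in\mathcal Q}\frac{f_x(Q)}{f_{T+x}(Q)},\qquad \mathfrak S=\sup_{T\text{ finite}}\ \sum_{x\in T}\sigma_x(T).$$
The sensitivity $\sigma_x(T)$ lies in $[0,1]$, depends on $T$ only through $T-x$, and is nonincreasing in $T$. We assume that the total sensitivity $\mathfrak S$ is finite.

> **Algorithm 1.** Sensitivity sampling with oversampling $c$
>
> 1. Choose probabilities $\kappa_i\ge\min(1,c\,\sigma_i(D))$. The usual choice is equality.
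> 2. Keep each $i\in D$ independently with probability $\kappa_i$, and give it weight $1/\kappa_i$.

With the usual choice, the expected size is at most $c\,\mathfrak S$. If $\mathcal Q$ is finite, the output is an $\alpha$-coreset with probability at least $1-2|\mathcal Q|e^{-c\alpha^2/3}$ (Appendix A).

This algorithm can multiply the privacy loss by the size of the coreset. Take one query, $f_x=1$ for all $x$, and $n>c+1$. Every weight equals $n/c$ on $D$ and $(n-1)/c$ on $D-x$. Let $-\phi(W)$ be the number of records of weight $n/c$. Then $\mathcal M_{\varepsilon,\phi}$ outputs 1 with probability $\frac12$ on $D-x$, and with probability $\frac12\big(1-\frac cn(1-e^{-\varepsilon})\big)^n$ on $D$. The loss is at least $c(1-e^{-\varepsilon})$, although $q_x=c/n$ tends to zero.

## 2. Determinantal Subsampling

We begin with unweighted samples, for which the lower bound of Proposition 2 can be attained exactly.

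### 2.1. An Exact Criterion for Consistent Designs

A sampler is *consistent* if $\mu_D(Y)\propto\omega(Y)$ for $Y\subset D$, where $\omega\ge0$ is a fixed function on finite sets. We consider data sets on which the normalizing constant is positive. Conditioning $\mu_D$ on $x\notin Y$ then gives $\mu_{D-x}$. Writing $\mu_D^x$ for $\mu_D$ conditioned on $x\in Y$, we have
$$\mu_D=(1-q_x)\,\mu_{D-x}+q_x\,\mu_D^x. \tag{2}$$
We say that $x$ is *covered* if $\mu_D^x$ and $\mu_{D-x}$ have a coupling under which the two samples are always adjacent.

**Theorem 1** (Exact amplification). *For a consistent sampler and a record $x\in D$ with $q_x>0$, the following are equivalent.*

1. *The record $x$ is covered.*
2. *For all $\varepsilon>0$, $\delta\ge0$ and every $(\varepsilon,\delta)$-DP mechanism, the pipeline is $(A_\varepsilon(q_x),q_x\delta)$-private for $x$.*

*Proof.* The direct implication follows the coupling method of [1]. If $x$ is covered and $g\in\mathcal G_\varepsilon$, then $\mu_D^x(g)/\mu_{D-x}(g)\in[e^{-\varepsilon},e^\varepsilon]$. By (2),
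$$1-q_x+q_xe^{-\varepsilon}\le\frac{\mu_D(g)}{\mu_{D-x}(g)}\le1-q_x+q_xe^{\varepsilon}. \tag{3}$$
The product of the two bounds is at least 1, so $\mathcal L_x(g)\le A_\varepsilon(q_x)$. Proposition 1 gives statement 2.

Conversely, apply statement 2 to $\mathcal M_{\varepsilon,\phi}$. By (2), it gives $\mu_D^x(e^{\varepsilon\phi})\le e^\varepsilon\mu_{D-x}(e^{\varepsilon\phi})$. Differentiating at $\varepsilon=0$, we obtain
$$\mu_D^x(\phi)-\mu_{D-x}(\phi)\le1.$$
On the finite supports of the two laws, every function that is 1-Lipschitz for the graph distance of adjacency agrees with such a $\phi$ up to an additive constant. Kantorovich–Rubinstein duality therefore provides a coupling with mean distance at most 1. Exactly one of the two samples contains $x$, so their distance is always at least 1. Hence it equals 1 almost surely. ∎

### 2.2. Amplification by DPPs

A law $\mu$ on subsets of $D$ is *strongly Rayleigh* if $\sum_Y\mu(Y)\prod_{i\in Y}z_i\ne0$ whenever all the $z_i$ have positive imaginary part. Such a law has the stochastic covering property [17]. In particular, one can couple $Y\sim\mu(\cdot\mid x\in Y)$ and $Y'\sim\mu(\cdot\mid x\notin Y)$ so that $Y'$ is $Y-x$ with at most one record added. These two sets are adjacent.

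Let each record have a vector $a_x\in\mathbb R^d$, and put $C_D=\sum_{x\in D}a_xa_x^{\mathsf T}$. The following consistent designs are strongly Rayleigh.

- DPPs given as $L$-ensembles, $\omega(Y)=\det L_Y$, for a positive semi-definite kernel $L$ on $\mathcal X$ [2].
- Their restrictions to $|Y|=k$, called $k$-DPPs [2]. A diagonal kernel gives rejective sampling with unequal probabilities.
- Volume sampling of size $k\ge d$, where $\omega(Y)=\mathbf 1_{\{|Y|=k\}}\det C_Y$ [14].

**Corollary 1.** *For each of these designs and every $(\varepsilon,\delta)$-DP mechanism, the pipeline is $(A_\varepsilon(q_x),q_x\delta)$-private for every $x$. If $L(x,y)=\langle a_x,a_y\rangle/\lambda$ with $\lambda>0$ and all $\|a_x\|\le1$, it is $\big(A_\varepsilon(\tfrac1{1+\lambda}),\tfrac{\delta}{1+\lambda}\big)$-differentially private.*

*Proof.* The first claim is Theorem 1, and it is trivial when $q_x=0$. For the second, the marginal formula for $L$-ensembles [12] gives $q_x=a_x^{\mathsf T}(C_D+\lambda I)^{-1}a_x$. This is at most $1/(1+\lambda)$, because $C_D\succeq a_xa_x^{\mathsf T}$. ∎

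This DPP keeps at most $d$ records, and the expected sum of squared distances from the data to their span is at most $\lambda d$ [6]. No Poisson sampler whose probabilities depend only on $a_x$ has both properties. Indeed, take $d=1$ and $r=\lceil2\lambda\rceil$ copies of the vector 1, each kept with probability $\kappa$. The residual bound forces $(1-\kappa)^r\le\frac12$, so $\kappa\ge1/(2r)$. The same sampler then keeps at least $n/(2r)$ records on average from $n$ copies.

## 3. Thinned Sensitivity Algorithm

Coresets need weights, and Section 1 shows that exact weights reveal too much. We first replace them by a smooth random rounding. We then construct probabilities that depend little on any one record.

### 3.1. General Framework of Rounded Sampling

For $p\in(0,1]$, write $p=2^{-j-1}(1+v)$ with an integer $j\ge0$ and $v\in[0,1]$, and let $\theta=\sin^2(\pi v/2)$. Draw a level $J$, equal to $j$ with probability $\theta$ and to $j+1$ otherwise. Return the weight $2^J$ with probability $2^{-J}$, and 0 otherwise.

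Call the law of this weight $\nu_p$, and let $\nu_0$ be the point mass at 0. The two representations of a power of 2 give the same law, and $\nu_1$ is the point mass at 1. Always $2^{-J}\in[p/2,2p]$, so the probability of a nonzero weight lies in that interval too.

Random weights were used for stability in [7, 23]. The interest of the present rule lies in two bounds on its derivative $\dot\nu_p$ with respect to $p$, proved in Appendix B:
$$\frac12\sum_b|\dot\nu_p(b)|\le\pi,\qquad \sum_b\frac{\dot\nu_p(b)^2}{\nu_p(b)}\le\frac{4\pi^2}{p}. \tag{4}$$
For a vector $p\in[0,1]^D$, we write $\nu_p$ for the product of the laws $\nu_{p_i}$.

**Proposition 3** (Comparison of rounded samples). *Let $p,p'\in[0,1]^D$ and $g\in\mathcal G_\varepsilon$. Then*
$$|\log\nu_p(g)-\log\nu_{p'}(g)|\le\pi(e^\varepsilon-1)\,\|p-p'\|_1. \tag{5}$$
*If moreover $\sup g\le e^\Lambda\inf g$, then*
$$|\log\nu_p(g)-\log\nu_{p'}(g)|\le4\pi\sqrt{2e^\varepsilon\Lambda}\;\big\|\sqrt p-\sqrt{p'}\big\|_2. \tag{6}$$

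*Proof.* The function $F(p)=\log\nu_p(g)$ is continuous, and continuously differentiable in its positive coordinates. Let $r_i(b)$ be the mean of $g$ when the weight of $i$ is set to $b$, divided by $\nu_p(g)$. Then
$$\partial_iF=\sum_b\dot\nu_{p_i}(b)\,(r_i(b)-1).$$
The function $r_i$ has mean 1 under $\nu_{p_i}$, and $\sup r_i\le e^\varepsilon\inf r_i$. Hence $r_i\le e^\varepsilon$, and its oscillation is at most $e^\varepsilon-1$. The first bound in (4) gives $|\partial_iF|\le\pi(e^\varepsilon-1)$, which proves (5).

For (6), put $\chi_i^2=\sum_b\nu_{p_i}(b)(r_i(b)-1)^2$. The Cauchy–Schwarz inequality and (4) give $|\partial_iF|\le2\pi\chi_i/\sqrt{p_i}$. Thus the derivative of $F$ with respect to $\sqrt{p_i}$ is at most $4\pi\chi_i$ in absolute value.

Let $\tilde\nu$ be the law with density $g/\nu_p(g)$ with respect to $\nu_p$. Its $i$-th marginal $\tilde\nu_i$ has density $r_i$ with respect to $\nu_{p_i}$. For $0<r\le e^\varepsilon$, Taylor's formula gives $r\log r-r+1\ge(r-1)^2/(2e^\varepsilon)$. Therefore
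$$\sum_i\chi_i^2\le2e^\varepsilon\sum_i\mathrm{KL}(\tilde\nu_i\,\|\,\nu_{p_i})\le2e^\varepsilon\,\mathrm{KL}(\tilde\nu\,\|\,\nu_p)\le2e^\varepsilon\Lambda.$$
The middle inequality holds because $\nu_p$ is a product measure. Integrating along the segment from $\sqrt p$ to $\sqrt{p'}$ proves (6). ∎

Both samplers below have the form $\mu_D=\nu_{p(D)}$. To compare $D$ with $D-x$, first set the weight of $x$ to zero. This weight is independent of the others, so the computation (3) shows that the logarithm of the mean of $g$ changes by at most $A_\varepsilon(q_x)$. Hence
$$\mathcal L_x(g)\le A_\varepsilon(q_x)+|\log\nu_p(g)-\log\nu_{p'}(g)|, \tag{7}$$
where $p$ is the restriction of $p(D)$ to $D-x$, and $p'=p(D-x)$.

### 3.2. Thinned Sensitivities for Arbitrary Coresets

One record with very large losses can make the sensitivities of all the others collapse. To limit this effect, we measure sensitivity against a sparse thinning of the data, from which any given record is usually absent. Let $D_s$ be the random set that contains each record of $D$ independently with probability $s$. Cohen et al. [5] used scores computed against a uniform subsample to save time. Here we take their expectation, and we also randomize the rate.

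> **Algorithm 2.** Thinned sensitivity sampling with parameter $c\ge1$
>
> 1. For $i\in D$, compute $u_i(D)=\mathbb E\,\sigma_i(D_s)$. The expectation is over $s$, uniform on $[\frac1{2c},\frac1c]$, and over the thinning.
> 2. Set $p_i(D)=\min(1,2u_i(D))$.
> 3. Return $W\sim\nu_{p(D)}$.

Define the *exposure* of $x$ by
$$\rho_x=\Big(\mathbb E\big[\sigma_x(D_{1/(4c)})^2\big]\Big)^{1/2}\in[0,1].$$
It is small for records that are well represented by the rest of the data. For instance, suppose that with probability at least $1-\beta$ the thinning $D_{1/(4c)}$ retains at least half of its expected loss on every query. Then $\rho_x\le8c\,\sigma_x(D)+\sqrt\beta$.

**Proposition 4** (Stability of thinned sensitivities). *The probabilities of Algorithm 2 satisfy the following.*

1. $p_i(D)\ge\min(1,c\,\sigma_i(D))$ *for all $i$, and* $\sum_ip_i(D)\le4c\,\mathfrak S$.
2. $\displaystyle\sum_{x\in D}\sum_{i\in D-x}|p_i(D-x)-p_i(D)|\le8c\,\mathfrak S$.
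3. *For every $x\in D$,* $\displaystyle\sum_{i\in D-x}\Big(\sqrt{p_i(D-x)}-\sqrt{p_i(D)}\Big)^2\le\frac{8\,\mathfrak S\,\rho_x^2}{c}$.

*Proof.* Write $u_i(D,s)=\mathbb E\,\sigma_i(D_s)$ for a fixed rate $s$.

*Statement 1.* For a query with $f_i(Q)>0$, Jensen's inequality gives
$$u_i(D,s)\ge\frac{f_i(Q)}{f_i(Q)+s f_{D-i}(Q)}\ge\frac12\min\Big(1,\frac{c f_i(Q)}{f_D(Q)}\Big).$$
Taking the supremum over $Q$ proves the lower bound. Next, $\sigma_i(D_s)$ is independent of the event $\{i\in D_s\}$. Therefore
$$\sum_{i\in D}u_i(D,s)=\frac1s\,\mathbb E\sum_{i\in D_s}\sigma_i(D_s)\le\frac{\mathfrak S}s\le2c\,\mathfrak S. \tag{8}$$

*Statement 2.* For $i\ne x$, let $\Delta_{ix}=u_i(D-x)-u_i(D)$ and $T=(D-x-i)_s$. Conditioning on whether $x$ is retained gives
$$\Delta_{ix}=\mathbb E\big[s\,(\sigma_i(T)-\sigma_i(T+x))\big]\ge0. \tag{9}$$
At fixed $s$, differentiating the polynomial $u_i(D,s)$ gives Russo's formula [18]:
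$$-\partial_su_i(D,s)=\sum_{x\ne i}\mathbb E\big[\sigma_i(T)-\sigma_i(T+x)\big].$$
Averaging over $s$, we obtain
$$\sum_{x\ne i}\Delta_{ix}=2c\int_{1/(2c)}^{1/c}s\,\big(-\partial_su_i(D,s)\big)\,ds\le2\,u_i\big(D,\tfrac1{2c}\big).$$
Sum over $i$, and use (8) together with $|p_i(D-x)-p_i(D)|\le2\Delta_{ix}$.

*Statement 3.* Let $i,x\notin T$. For every query with $f_i>0$,
$$\frac{f_i}{f_T+f_i+f_x}=\frac{f_i}{f_T+f_i}\Big(1-\frac{f_x}{f_T+f_i+f_x}\Big)\ge\frac{f_i}{f_T+f_i}\,\big(1-\sigma_x(T)\big).$$
Hence $\sigma_i(T)-\sigma_i(T+x)\le\sigma_i(T)\,\sigma_x(T)$. By (9) and the Cauchy–Schwarz inequality,
$$\Delta_{ix}^2\le c^{-2}\,u_i(D-x)\;\mathbb E\big[\sigma_i(T)\sigma_x(T)^2\big].$$
If $u_i(D-x)=0$, both probabilities of $i$ vanish. Otherwise,
$$\Big(\sqrt{p_i(D-x)}-\sqrt{p_i(D)}\Big)^2\le\frac{2\Delta_{ix}^2}{u_i(D-x)}\le\frac2{c^2}\,\mathbb E\big[\sigma_i(T)\sigma_x(T)^2\big]. \tag{10}$$

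Let $U=(D-x)_s$, so that $T$ can be realized as $U-i$. As in (8), the sum over $i$ of the expectations in (10) equals
$$\mathbb E\Big[\frac1s\sum_{i\in U}\sigma_i(U)\,\sigma_x(U-i)^2\Big]. \tag{11}$$
Let $U'$ be a further thinning of $U$ at rate $\frac12$. It omits a given $i\in U$ with probability $\frac12$, and in that case $U'\subset U-i$. By monotonicity,
$$\sigma_x(U-i)^2\le2\,\mathbb E\big[\sigma_x(U')^2\mid U\big].$$
The right side does not depend on $i$, so (11) is at most $4c\,\mathfrak S\;\mathbb E[\sigma_x(U')^2]$. Given $s$, the set $U'$ is a thinning of $D-x$ at rate $s/2\ge1/(4c)$. Thus $\mathbb E[\sigma_x(U')^2]\le\rho_x^2$, and summing (10) completes the proof. ∎

**Theorem 2** (Amplification for arbitrary coresets). *Algorithm 2 has the following properties for every family of losses and every data set.*

1. *Its expected size is at most $8c\,\mathfrak S$. Conditionally on the levels, it is an instance of Algorithm 1 with oversampling $c/2$.*
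2. *There are numbers $\tau_x\ge0$ with $\sum_{x\in D}\tau_x\le34c\,\mathfrak S$ such that, for all $\varepsilon>0$ and $g\in\mathcal G_\varepsilon$,*
$$\mathcal L_x(g)\le\tau_x\,(e^\varepsilon-1).$$
3. *For every $x\in D$ and every $g\in\mathcal G_\varepsilon$ with $\sup g\le e^\Lambda\inf g$,*
$$\mathcal L_x(g)\le A_\varepsilon(q_x)+16\pi\rho_x\sqrt{e^\varepsilon\Lambda\,\mathfrak S/c}.$$

*Proof.* The size bound follows from $q_i\le2p_i$. Given its level $J$, record $i$ is kept with probability $2^{-J}$ and receives the inverse weight. If $p_i=1$, this probability is 1. Otherwise it is at least $p_i/2\ge c\,\sigma_i(D)/2$. This proves statement 1.

For statement 2, take $\tau_x=q_x+\pi\sum_{i\ne x}|p_i(D-x)-p_i(D)|$, and use (5) and (7). By Proposition 4, these numbers sum to at most $(8+8\pi)c\,\mathfrak S$.

Statement 3 follows from (6), (7) and the last part of Proposition 4. ∎

By statement 2, the average loss over the records is at most $(34c\,\mathfrak S/n)(e^\varepsilon-1)$, without any condition on $c$. For $\varepsilon\le1$, Proposition 2 shows that this is optimal up to a constant among samplers of expected size of order $c\,\mathfrak S$. Statement 3 gives a guarantee for each record.

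**Corollary 2** (Worst-case privacy). *Let $\mathcal M$ be $(\varepsilon,\delta)$-DP with $\varepsilon\le1$ and $0<\delta<1$, and suppose that*
$$c\ge7000\;\mathfrak S\,\varepsilon^{-2}\log(3/\delta).$$
*Then the pipeline is $(\gamma_x\varepsilon,\,2\gamma_x\delta)$-private for $x$, where $\gamma_x=\min(2,8\rho_x)$. In particular, it is $(2\varepsilon,4\delta)$-differentially private.*

*Proof.* The functions required by Proposition 1 satisfy $\sup g\le e^\Lambda\inf g$ with
$$\Lambda=\log\big(1+(e^\varepsilon-1)/\delta\big)\le\log(3/\delta).$$
Since $16\pi\sqrt{e/7000}<1$, Theorem 2 gives $\mathcal L_x(g)\le A_\varepsilon(q_x)+\rho_x\varepsilon$. Monotonicity gives $q_x\le4u_x(D)\le4\rho_x$, and $A_\varepsilon(q)\le\varepsilon\min(1,(e-1)q)$. Hence $\mathcal L_x(g)\le\gamma_x\varepsilon$. Finally, by convexity,
$$\frac{e^{\gamma_x\varepsilon}-1}{e^\varepsilon-1}\le\frac{\gamma_x}2\,(e^\varepsilon+1)\le2\gamma_x.$$
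Proposition 1 concludes the proof. ∎

### 3.3. Capped Leverage Scores for Least Squares

For quadratic losses, the extra oversampling of Corollary 2 can be avoided. For $\lambda\ge0$, let
$$\ell_i=a_i^{\mathsf T}(C_D+\lambda I)^{+}a_i,\qquad d_\lambda=\sum_{i\in D}\ell_i\le d$$
be the ridge leverage scores and the effective dimension, where $+$ denotes the pseudo-inverse.

The usual probabilities $\min(1,c\ell_i)$ are not stable enough. For $d=1$ and $\lambda=0$, adding the value $\sqrt n$ to $n\ge c$ copies of the value 1 moves their probabilities by $c/2$ in $\ell_1$ norm. We therefore reduce the contribution of dominant records when computing the scores. The resulting fixed point is a Huber-type scatter estimator [15], and is closely related to the reweighting in [5]. Other stable weights for high-leverage points are used for private estimation in [3].

For $\lambda>0$ and $w\in[0,1]^D$, define
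$$H(w)=\lambda I+\sum_{i\in D}w_ia_ia_i^{\mathsf T},\qquad t_i(w)=c\,a_i^{\mathsf T}H(w)^{-1}a_i,\qquad \Phi(w)_i=\frac1{\max(1,t_i(w))}.$$
The map $\Phi$ is continuous and preserves the coordinatewise order. Its iterates from $w^{(0)}=(1,\dots,1)$ therefore decrease to a fixed point $w^D$. By induction on the iterates,
$$w\le\Phi(w)\quad\Longrightarrow\quad w\le w^D. \tag{12}$$

> **Algorithm 3.** Capped leverage sampling with parameters $c\ge1$ and $\lambda>0$
>
> 1. Compute the fixed point $w^D$.
> 2. Set $p_i(D)=\min(1,t_i(w^D))$.
> 3. Return $W\sim\nu_{p(D)}$.

As $\lambda$ decreases, $\Phi$, $w^D$ and $H(w^D)$ decrease, so $p(D)$ increases. For $\lambda=0$, we define $p(D)$ as the limit.

**Proposition 5** (Stability of capped scores). *For every $\lambda\ge0$, we have $p_i(D)\ge\min(1,c\ell_i)$ and $\sum_ip_i(D)\le c\,d_\lambda$. Moreover, for every $x\in D$,*
$$\sum_{i\in D-x}|p_i(D-x)-p_i(D)|\le p_x(D).$$

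*Proof.* All three claims pass to the limit, so assume that $\lambda>0$. Put $H_D=H(w^D)$. The first claim follows from $H_D\preceq C_D+\lambda I$. At the fixed point we have $p_i(D)=w_i^D\,t_i(w^D)$, so
$$\sum_{i\in D}p_i(D)=c\operatorname{tr}(I-\lambda H_D^{-1})\le c\,d_\lambda. \tag{13}$$

Now extend $w^{D-x}$ to $D$ by giving $x$ the value 0. This vector satisfies the hypothesis of (12), so $H_{D-x}\preceq H_D$. Consequently, adding $x$ decreases every other probability. By (13), it also increases their total, once $p_x(D)$ is included. The sum of the decreases is therefore at most $p_x(D)$. ∎

**Theorem 3** (Individually optimal spectral coresets). *The output of Algorithm 3 has expected size at most $2c\,d_\lambda$. With probability at least $1-2d\,e^{-c\alpha^2/6}$,*
$$(1-\alpha)(C_D+\lambda I)\preceq\sum_iW(i)\,a_ia_i^{\mathsf T}+\lambda I\preceq(1+\alpha)(C_D+\lambda I). \tag{14}$$
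*For every $x\in D$, every $\varepsilon>0$ and every $g\in\mathcal G_\varepsilon$,*
$$\mathcal L_x(g)\le(1+2\pi)\,q_x\,(e^\varepsilon-1).$$

*Proof.* The size bound follows from $q_i\le2p_i$. Given the levels, the sampling probabilities are at least $\min(1,c\ell_i/2)$, and Appendix A gives (14). By (5), (7) and Proposition 5,
$$\mathcal L_x(g)\le\big(q_x+\pi p_x(D)\big)(e^\varepsilon-1),$$
and $p_x(D)\le2q_x$. ∎

For an $(\varepsilon,0)$-DP mechanism with $\varepsilon\le1$, record $x$ thus loses at most $13q_x\varepsilon$. The lower bound of Proposition 2 is $q_x\varepsilon$.

### 3.4. Computational Complexity

The probabilities need not be computed exactly. By (5), an error $\xi$ in $\ell_1$ norm on each of two neighboring data sets adds at most $2\pi\xi(e^\varepsilon-1)$ to $\mathcal L_x(g)$.

For Algorithm 2, Hoeffding's inequality shows that $O(n^2\xi^{-2}\log(n/\beta))$ independent thinnings give this accuracy with probability $1-\beta$. The failure event adds at most $(1+e^{\varepsilon'})\beta$ to $\delta'$. The algorithm therefore makes polynomially many sensitivity evaluations.

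When exact sensitivities are expensive, one can use any upper bounds in $[0,1]$ that depend only on $x$ and $T-x$ and are nonincreasing in $T$, with $\mathfrak S$ denoting their total. The proofs remain valid with $\rho_x$ replaced by 1, since $\sigma_i(T)-\sigma_i(T+x)\le\sigma_i(T)$.

For Algorithm 3 with $\lambda>0$, one iteration costs $O(nd^2+d^3)$ operations. Let $H_k=H(w^{(k)})$ and
$$p_i^{(k)}=\min(1,t_i(w^{(k)}))=w_i^{(k+1)}\,t_i(w^{(k)}).$$
These probabilities increase to $p_i(D)$. Since $H_k\succeq H_D$, identity (13) gives $\sum_ip_i(D)\le\sum_iw_i^{(k)}t_i(w^{(k)})$. Therefore
$$\|p(D)-p^{(k)}\|_1\le c\operatorname{tr}\big(H_k^{-1}(H_k-H_{k+1})\big)\le c\log\frac{\det H_k}{\det H_{k+1}}.$$
The errors decrease and the right sides telescope. After $k$ iterations, the error is at most $(c/k)\log\det(I+C_D/\lambda)$.

## 4. Examples

In this section, $\varepsilon\le1$, and $\beta$ is the probability that the coreset guarantee fails.

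### 4.1. Clustering

For $k$-means with centers in a finite set $\Gamma$, we have $|\mathcal Q|\le|\Gamma|^k$ and $\mathfrak S=O(k)$ [13]. Algorithm 2 gives an $\alpha$-coreset whose expected size is at most
$$m=O\Big(k^2\Big[\frac{\log(|\Gamma|/\beta)}{\alpha^2}+\frac{\log(3/\delta)}{\varepsilon^2}\Big]\Big).$$
Any $(\varepsilon,\delta)$-DP algorithm for weighted points can be run on it. The pipeline is $(2\varepsilon,4\delta)$-differentially private, and its average individual loss is $O(\varepsilon m/n)$.

### 4.2. Linear Regression

Let $a_x\in\mathbb R^d$ contain the features and the label of $x$. Take $\lambda=0$ and $c=6\alpha^{-2}\log(2d/\beta)$. Algorithm 3 keeps at most $12\alpha^{-2}d\log(2d/\beta)$ records on average. By (14), it preserves the squared loss of every linear predictor within a factor $1\pm\alpha$.

Followed by any $(\varepsilon,0)$-DP mechanism, it is $(13\varepsilon,0)$-differentially private. No bound on the norms, the conditioning or the number of records is needed. If all leverage scores are at most $1/c$, then $p_x=c\ell_x$, and record $x$ loses at most $26c\,\ell_x\varepsilon$.

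### 4.3. Diverse Minibatches

Consider a learning algorithm that draws each minibatch from a DPP, as in [24], and applies a private update to it. The vectors $a_x$ may depend on previously released iterates. Under the normalization of Corollary 1, each step has the guarantee of Poisson sampling at rate $1/(1+\lambda)$, and the usual adaptive composition theorems apply. The update must be private under replacement of a record, as it must for uniform sampling of fixed size.

## 5. Discussion

Dependence on the whole data set is compatible with privacy amplification. For determinantal designs it has no cost, because a record changes the sample only by entering it, and then displaces at most one other record. For least squares, capping the scores gives the same balance for the probabilities. For arbitrary losses, thinning makes the displacement small on average, and it also makes the worst displacement statistically hard to detect.

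Three limitations should be kept in mind. The individual bounds depend on the data, so only the worst-case bounds can be published without further protection. Our accuracy statements concern the coreset, and the error added by a mechanism depends on how it treats large weights. Finally, the worst-case guarantee for arbitrary losses needs $\delta>0$ and oversampling of order $\mathfrak S\,\varepsilon^{-2}\log(1/\delta)$. Theorem 3 removes both requirements for quadratic losses. We do not know whether they can be removed for every family of losses.

## Appendix A. Concentration of Importance Samples

We use the matrix Bernstein inequality [20]. Let $X_i$ be independent, centered, symmetric $d\times d$ matrices with $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i^2\|\le V$. Then
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|>\alpha\Big)\le2d\exp\Big(-\frac{\alpha^2}{2V+2R\alpha/3}\Big).$$

Let $B_i\succeq0$ satisfy $\sum_iB_i\preceq I$. Keep each $i$ independently with probability $\kappa_i\ge\min(1,c\|B_i\|)$ and weight $1/\kappa_i$. Put $X_i=(W(i)-1)B_i$, which vanishes if $\kappa_i=1$ or $B_i=0$. For the other indices,
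$$\|X_i\|\le\|B_i\|/\kappa_i\le1/c,\qquad \mathbb EX_i^2\preceq B_i^2/\kappa_i\preceq B_i/c.$$
The deviation probability is therefore at most $2d\,e^{-c\alpha^2/3}$.

For a fixed query, take $d=1$ and $B_i=f_i(Q)/f_D(Q)$. A union bound over the queries gives the guarantee of Algorithm 1. For (14), take $B_i=Ga_ia_i^{\mathsf T}G$ with $G=((C_D+\lambda I)^+)^{1/2}$, and replace $c$ by $c/2$.

## Appendix B. Derivatives of the Rounding Law

We prove (4). Fix $j$ and $0<v<1$. Then $dv/dp=2^{j+1}$, and
$$\theta'=\frac{d\theta}{dv}=\pi\sqrt{\theta(1-\theta)}\le\frac\pi2.$$
The law $\nu_p$ and its derivative are as follows.

| Weight $b$ | $\nu_p(b)$ | $\dot\nu_p(b)$ |
|---|---|---|
| $2^j$ | $\theta\,2^{-j}$ | $2\theta'$ |
| $2^{j+1}$ | $(1-\theta)\,2^{-j-1}$ | $-\theta'$ |
| $0$ | $1-(1+\theta)\,2^{-j-1}$ | $-\theta'$ |

Thus $\frac12\sum_b|\dot\nu_p(b)|=2\theta'\le\pi$. The mass at 0 is at least $(1-\theta)/2$, and hence at least the mass at $2^{j+1}$. It follows that
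$$\sum_b\frac{\dot\nu_p(b)^2}{\nu_p(b)}\le4\pi^2\,2^j(1-\theta)+2\cdot2\pi^2\,2^j\,\theta=4\pi^2\,2^j\le\frac{4\pi^2}p.$$
At the powers of 2, all one-sided derivatives vanish. Therefore $\nu_p$ is continuously differentiable on $(0,1]$, and (4) holds there with the convention $0/0=0$. At $p=0$ it is continuous in total variation, since the probability of a nonzero weight is at most $2p$.
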